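\documentclass[11pt,onecolumn,twoside]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\begin{document}
\title{Successive Refinement of Quantized Priors for\\ Hypothesis Testing, up to Polylogarithmic Factors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Nested quantizers of prior probabilities are studied under Bayes risk error, for any fixed number of hypotheses and decisions, any measurement model, and costs in $[0,1]$. For a resolution $\epsilon=2^{-L}$, a random tree of categories is built from the measurement model and the costs alone. For every population of priors, with probability at least $1-1/L$, greedy splitting along this tree competes with the optimal $K$-cell quantizer for all $K$ at once: it uses $L^{O(1)}K$ cells, and its error is at most $O(L^7)$ times the sum of the optimal error and $\epsilon$. With entropy coding, nested quantizers from the same tree come within $O(\log L)$ bits of the rate-distortion function at every distortion level $D\ge\epsilon$, with error $O(L^8)D$. A test with four hypotheses shows that a fixed-rate loss of order $\log L$ bits cannot be avoided. If the number of decisions may grow, the loss can be of order $L$ bits.
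\end{abstract}

\section{Introduction}
\label{sec:intro}

\IEEEPARstart{S}{uppose} that each member of a population has its own prior probabilities over $M$ hypotheses, and that a decision maker can remember only which of $K$ categories a member belongs to. After a noisy measurement, the decision maker applies the Bayes rule of that category. Varshney and Varshney \cite{VV2008} posed the choice of categories as a quantization problem. The distortion is the increase in Bayes risk, and its population average is the mean Bayes risk error (MBRE).

Their quantizers are designed for one population and one value of $K$, but neither stays fixed in practice. A referee who gains experience subdivides familiar types of players and does not start over. A referee who moves to another league takes those types along. Accordingly, \cite{VV2008} proposes the study of successively refinable and tree-structured quantizers, and points to the splitting heuristic of Fryer and Jackson \cite{FryerJ2008}. How much is lost when every categorization has to come from one tree?

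This paper shows that only polylogarithmic factors are lost. Fix the numbers of hypotheses and decisions, scale the costs to $[0,1]$, and choose a resolution $\epsilon=2^{-L}$. We construct a random tree that does not depend on the population. A population then enters only through the masses of the nodes. With probability at least $1-1/L$, a greedy splitting rule attains MBRE $O(L^7)(D^*(K)+\epsilon)$ with $L^{O(1)}K$ cells for all $K$, where $D^*(K)$ is the unconstrained optimum. A variable-rate version is compared with the Shannon rate-distortion function. No regularity is assumed of the likelihoods or the population, and the constants do not depend on them.

The rate loss is thus $O(\log\log(1/\epsilon))$ bits, and we show that this order is necessary for fixed-rate quantization with four hypotheses. Bayes risk error is a Bregman divergence \cite{Varshney2011}, but that fact does not account for the result. For the divergences that arise from decision problems with many decisions, the loss can be of order $\log(1/\epsilon)$ bits. The proof uses the fact that each value of the measurement leads to a choice among only a few decisions.

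Earlier work on quantized priors treats teams \cite{RhimVG2012} and minimax grouping \cite{VV2014}, and high-rate theory has been developed for smooth Bregman divergences \cite{BoutoilleP2026}. Whitmeyer \cite{Whitmeyer2026} finds a hierarchical structure inside undominated categorizations of a given size. These works do not require quantizers of different sizes to be nested.

The closest results concern metrics and their powers. Under squared error, every source is successively refinable \cite{EquitzC1991} to within half a bit \cite{LastrasB2001}, and a randomized quantizer chosen without knowledge of the source is nearly optimal after entropy coding \cite{Ziv1985}. Metric spaces admit hierarchical clusterings that are nearly optimal at every level \cite{DasguptaL2005,LinNRW2010,ArutyunovaR2022} and random tree approximations \cite{Bartal1996}. Such arguments need a triangle inequality, at least approximately, and Bayes risk error has none that holds uniformly over tests. Nested \emph{codebooks} cost only a factor of four in size for any distortion \cite{ChrobakKNY2006}, but their cells need not be nested. We know of no earlier guarantee for nested partitions that covers general $M$-ary tests.

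Section~\ref{sec:bre} fixes notation. Section~\ref{sec:select} gives a randomized rule for selecting representation points, and Section~\ref{sec:tree} assembles the tree. Section~\ref{sec:refine} derives the refinement theorems. Section~\ref{sec:example} contains the two lower bounds, Section~\ref{sec:impl} returns to human decision making, and Section~\ref{sec:conc} lists open questions.

\section{Bayes Risk Error}
\label{sec:bre}

There are $M\ge2$ hypotheses and $q\ge2$ decisions, and decision $k$ costs $c(k,m)\in[0,1]$ under hypothesis $m$. An $M$-ary test has $q=M$. Let $\nu$ be the average of the $M$ distributions of the measurement, and let $f_m\in[0,M]$ be their densities with respect to $\nu$. For a prior $p$ in the probability simplex $\Delta\subset\mathbb{R}^M$, the loss and the regret of decision $k$ at measurement $y$ are
\[
\ell_y(p,k)=\sum_m c(k,m)f_m(y)p_m,\qquad
\rho_y(p,k)=\ell_y(p,k)-\min_i\ell_y(p,i).
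\]
Both lie in $[0,M]$. A \emph{rule} $g$ is a measurable map from measurements to decisions. The Bayes rule $g_a$ of a prior $a$ picks the first minimizer of $\ell_y(a,\cdot)$.

\begin{definition}
The Bayes risk error of rule $g$ at prior $p$ is
\[
d(p,g)=\int\rho_y(p,g(y))\,d\nu(y).
\]
A \emph{population} is a probability measure $\mu$ on $\Delta$. The MBRE of a finite Borel partition $\Pi$ of $\Delta$ is
\[
D(\Pi)=\sum_{\mathcal R\in\Pi}\min_g\int_{\mathcal R}d(p,g)\,d\mu(p),
\]
and $D^*(K)$ is its infimum over partitions with at most $K$ cells.
\end{definition}

The distortion of \cite{VV2008} is $d(p,g_a)$. Since $\ell_y$ is linear in $p$, the minimum for a cell is attained by the Bayes rule of its centroid. Allowing arbitrary rules therefore does not change $D(\Pi)$.

Let $u_g\in[0,1]^M$ list the expected costs of $g$ under the $M$ hypotheses. Then $d(p,g)=\max_{g'}\langle u_g-u_{g'},p\rangle$. In particular, $0\le d\le1$, and $d$ is $1$-Lipschitz in $p$ for the $\ell_1$ norm.

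Throughout, $L\ge2$ is an integer, $\epsilon=2^{-L}$, and $\log$ is to base two. Constants in $O(\cdot)$ depend only on $M$ and $q$. We use two finite sets, both of size $2^{O(L)}$. The first is the grid $X=\Delta\cap\epsilon\mathbb{Z}^M$, with a Borel rounding map $p\mapsto[p]\in X$ such that $\|p-[p]\|_1\le M\epsilon$. The second is a set $\mathcal B$ of rules such that every rule $g$ has some $b\in\mathcal B$ with $\|u_g-u_b\|_\infty\le\epsilon$. For this $b$,
\begin{equation}
\label{eq:round}
d([p],b)\le d(p,g)+(M+1)\epsilon\quad\text{for all }p.
\end{equation}

\section{Selection of Representation Points}
\label{sec:select}

We want to give each $x\in X$ a representation point $z(x)$ with small error, so that priors served well by a common rule $b$ receive few different representation points. The difficulty is that the selection must be made without knowing $b$.

\subsection{Sequences of Slabs}

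The number of representation points will be bounded with the following lemma. It is a sequential relative of the coreset theorem of Edwards and Varadarajan \cite{EdwardsV2005} on covering grid points by slabs.

The proof uses a Ramsey theorem of Alon \emph{et al.} \cite{AlonPPRS2005}. Take a graph on $N$ points of a Euclidean space whose adjacency relation is a Boolean combination of polynomial inequalities. Then it has a clique or an independent set of size at least $N^c$, where $c>0$ depends only on the dimension and on the number and degrees of the polynomials.

\begin{lemma}
\label{lem:slab}
Let $x_1,\ldots,x_N\in X$, $\theta>0$, and $0<\delta\le1$. For each $i$, let $\lambda_{i,1},\ldots,\lambda_{i,r}$ be linear functions on $\mathbb{R}^M$. Suppose that $\lambda_{i,k}(x_i)\ge(1+\delta)\theta$ for all $i$ and $k$, and that for every $i<j$ there is a $k$ with $|\lambda_{i,k}(x_j)|\le\theta$. Then $N\le(L/\delta)^C$, where $C$ depends only on $M$ and $r$.
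\end{lemma}

\begin{IEEEproof}
For each $k$, form a graph on the points $(i,x_i,\lambda_{i,1},\ldots,\lambda_{i,r})$ by joining $i<j$ when $|\lambda_{i,k}(x_j)|\le\theta$. Applying the Ramsey theorem $r$ times gives a subsequence of length at least $N^{c^r}$ on which each graph is complete or empty. By hypothesis one of them is complete. It thus suffices to treat $r=1$, and we write $\lambda_i=\lambda_{i,1}$.

Let $C_i$ be the convex hull of $\{\pm x_j:j\ge i\}$. Then $|\lambda_i|\le\theta$ on $C_{i+1}$ and $|\lambda_i|\le\lambda_i(x_i)$ on $C_i$. On the subset $(1-\delta/5)x_i+(\delta/5)C_i$ of $C_i$ we have
\[
\lambda_i\ge(1-2\delta/5)(1+\delta)\theta>\theta,
\]
so this subset misses $C_{i+1}$. Hence, when $C_i$ and $C_{i+1}$ have the same dimension $e$, the $e$-dimensional volume of $C_{i+1}$ is at most $1-(\delta/5)^M$ times that of $C_i$.

These volumes are at most $2^e$. They are at least $\epsilon^e/e!$, because independent integer vectors have Gram determinant at least one. Each of the $M$ possible dimensions therefore lasts for $O(L\delta^{-M})$ steps.
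\end{IEEEproof}

\subsection{The Selection Rule}

In the rest of this section, $L$ exceeds a constant depending on $M$ and $q$. Fix a tolerance $t\ge\epsilon$ and put
\[
\gamma=L^2t,\qquad\Theta_s=4^sL^6t\quad(0\le s\le q-1).
\]

We first replace the integral over measurements by a maximum over a sample. Draw $n=M/\epsilon$ independent pairs $\xi=(y,\tau)$, with $y\sim\nu$ and, independently, $\tau$ uniform on $[\epsilon,\epsilon+n]$. Write $\ell_\xi=\ell_y/\tau$ and $\rho_\xi=\rho_y/\tau$. For fixed $x$, $g$, and $u\ge\epsilon$, integration over $\tau$ gives
\begin{equation}
\label{eq:sample}
\frac{d(x,g)}{u}-\epsilon\;\le\;n\Pr[\rho_\xi(x,g(y))>u]\;\le\;\frac{d(x,g)}{u}.
\end{equation}

Let $0=\rho^{(1)}_\xi(x)\le\cdots\le\rho^{(q)}_\xi(x)$ be the regrets of the $q$ decisions in increasing order. Starting from the uniform prior $z_0$, each $x\in X$ selects priors $z_1,\ldots,z_{q-1}$ in turn, and $z(x)=z_{q-1}$. The purpose of round $s$ is to achieve
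\begin{equation}
\label{eq:inv}
\min\bigl\{\rho_\xi(x,g_{z_s}(y)),\;\rho^{(s+1)}_\xi(x)\bigr\}\le2\Theta_s
\quad\text{for every sampled }\xi.
\end{equation}
In words, $g_{z_s}$ makes a good decision wherever at most $s$ decisions are good. For $s=0$ this holds trivially.

A \emph{witness} in round $s$ is a pair $(\xi,I)$ consisting of a sample point and a set of $s$ decisions. Its \emph{strength} at $x$ is $\min_{k\notin I}\rho_\xi(x,k)$. Let $I^*=\{g_{z_{s-1}}(y)\}$ if this decision belongs to $I$, and let $I^*=I$ otherwise. The witness imposes on $z\in\Delta$ the linear inequalities
\begin{equation}
\label{eq:ineq}
\ell_\xi(z,i)\le\ell_\xi(z,k),\qquad i\in I^*,\ k\notin I.
\end{equation}

A \emph{certificate} is a set of at most $M^2$ witnesses. Its strength is the least strength of its members, and the empty certificate has infinite strength. Its \emph{polytope} is the set of $z\in\Delta$ satisfying all of its inequalities. Certificates whose polytope has empty interior in the affine hull of $\Delta$ are discarded. For a polytope $\Omega$, let $w(\Omega)$ be the largest volume of an inscribed ellipsoid. The \emph{grade} of a certificate with polytope $\Omega$ is $\lfloor\log_{10/9}w(\Omega)\rfloor$.

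For each round, independently draw a threshold $\theta_s$ uniform on $[\Theta_s,2\Theta_s]$ and a uniformly random ordering of all sets of at most $M^2$ witnesses. Sort the certificates by increasing grade, breaking ties by the random ordering. Then $x$ \emph{chooses the first certificate whose strength at $x$ exceeds $\theta_s$, and $z_s$ is the center of the largest ellipsoid inscribed in its polytope.}

All points $x$ share the sample, thresholds, and orderings. The sorted list in round $s$ therefore depends on $x$ only through $z_{s-1}$. Shared random orderings and thresholds are familiar from min-wise hashing \cite{Broder1997} and reproducible learning \cite{ImpagliazzoLPS2022}.

\subsection{Properties of the Selection}

We use an inequality of Khachiyan \cite{Khachiyan1990}: if a hyperplane passes through the center of the largest ellipsoid inscribed in a convex body $\Omega$, then each of the two pieces $\Omega'$ satisfies $w(\Omega')\le0.85\,w(\Omega)$.

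\begin{lemma}
\label{lem:inv}
For every $x\in X$, \eqref{eq:inv} holds in every round. In each round, the certificates with strength above $3\Theta_s/4$ at $x$ have $O(L)$ different grades.
\end{lemma}

\begin{IEEEproof}
Assume \eqref{eq:inv} for $s-1$, where the bound is $2\Theta_{s-1}=\Theta_s/2$. Let $(\xi,I)$ have strength above $3\Theta_s/4$. If the decision $g_{z_{s-1}}(y)$ has regret at most $\Theta_s/2$, then it belongs to $I$ and is the only member of $I^*$. Otherwise, by \eqref{eq:inv}, there are $s$ decisions with regret at most $\Theta_s/2$, and they make up $I$. In both cases, $x$ satisfies \eqref{eq:ineq} with a margin greater than $\Theta_s/4\ge\epsilon$.

Since $0\le\ell_\xi\le M/\epsilon$ on $\Delta$, these inequalities hold throughout $(1-\sigma)x+\sigma\Delta$ with $\sigma=\epsilon^2/(2M)$. A certificate made of such witnesses thus has $\sigma^{M-1}w(\Delta)\le w(\Omega)\le w(\Delta)$. This proves the claim about grades.

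Call a witness \emph{active} if its strength exceeds $\theta_s$, and let $\Omega^*$ be the polytope cut out by all active witnesses. Some certificate of active witnesses has $w(\Omega)=w(\Omega^*)$. To see this, write an ellipsoid as the image of the unit ball under a positive definite matrix followed by a translation. This takes $(M-1)(M+2)/2<M^2$ parameters. The ellipsoids in $\Delta$ that obey a given witness and have volume greater than $w(\Omega^*)$ form a convex set of parameters. These sets, over all active witnesses, have no common point, so by Helly's theorem some $M^2$ or fewer have none. If there is no active witness, the empty certificate serves.

The chosen certificate has no larger grade, so its polytope $\Omega\supseteq\Omega^*$ satisfies $w(\Omega^*)>0.9\,w(\Omega)$. It follows that $z_s$ satisfies every inequality of every active witness strictly. Otherwise, as that inequality is strict at $x$, the set $\Omega^*$ would lie on one side of a hyperplane through $z_s$, contrary to Khachiyan's inequality.

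Now suppose that \eqref{eq:inv} fails at $\xi$, and let $k=g_{z_s}(y)$. At most $s$ decisions have regret at most $\theta_s$, and $k$ is not one of them. Since $s\le q-1$, they lie in a set $I$ of size $s$ that omits $k$. The witness $(\xi,I)$ is active, so some decision has strictly smaller loss than $k$ under $z_s$. This contradicts $k=g_{z_s}(y)$.
\end{IEEEproof}

\begin{theorem}
\label{thm:select}
For sufficiently large $L$ and every $t\ge\epsilon$, the random map $z:X\to\Delta$ has the following properties.
\begin{enumerate}
\item For each $x\in X$, with probability at least $1-L^{-2}$, $d(x,g_{z(x)})=O(L^7)\,t$.
\item For each rule $b$ and each realization, there are a set $X_b\subseteq X$ and $L^{O(1)}$ affine functions whose signs at $x$ determine $z(x)$ for $x\in X_b$. Each $x$ with $d(x,b)\le t$ belongs to $X_b$ with probability $1-O(L^{-2})$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
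The first part is a sample compression argument \cite{LittlestoneW1986}. Put $u=2\Theta_{q-1}=O(L^6)t$. For $s=q-1$, \eqref{eq:inv} says that $\rho_\xi(x,g_{z(x)}(y))\le u$ at every sample point. The prior $z(x)$ is determined by the $q-1$ chosen certificates, which involve at most $qM^2$ sample points. There are $n^{O(1)}=2^{O(L)}$ ways to specify their sample indices and sets of decisions.

Fix one specification, and condition on the sample points that it involves. If it yields a prior $z$ with $d(x,g_z)>CLu$, then by \eqref{eq:sample} the remaining sample points, at least $n/2$ in number, all have regret at most $u$ with probability at most $e^{-(CL-1)/2}$. A union bound with a large constant $C$ proves the first part.

For the second part, let $X_b$ consist of the $x$ that meet two conditions:
\begin{itemize}
\item[(A)] $\rho_\xi(x,b(y))\le\gamma$ at every sample point.
\item[(B)] In each round $s$, the chosen certificate has strength above $\theta_s+\gamma$, and all certificates before it have strength at most $\theta_s-\gamma$.
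\end{itemize}
If $d(x,b)\le t$, then by \eqref{eq:sample} condition (A) fails with probability at most $t/\gamma=L^{-2}$.

For (B), condition on the sample and on the rounds before $s$. List the certificates with strength above $3\Theta_s/4$ by decreasing strength, breaking ties in a fixed way. Call a certificate a \emph{record} if, in the random ordering, it precedes all earlier listed certificates of its grade. There are $2^{O(L)}$ certificates, so the expected number of records in one grade is a harmonic sum of size $O(L)$. By Lemma~\ref{lem:inv}, the expected total is $O(L^2)$.

The first certificate in the sorted list with strength above $\theta_s-\gamma$ is a record. So (B) holds in round $s$ unless the strength of some record is within $\gamma$ of $\theta_s$. The threshold is independent of the records, and this event has probability $O(L^2\gamma/\Theta_s)=O(L^{-2})$.

It remains to find the affine functions. For a sample point $\xi$ and a decision $k$, define the linear function
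\[
\lambda_{\xi,k}(x)=\ell_\xi(x,k)-\ell_\xi(x,b(y))+\gamma\sum_m x_m.
\]
By (A),
\begin{equation}
\label{eq:lin}
0\le\rho_\xi(x,k)\le\lambda_{\xi,k}(x)\le\rho_\xi(x,k)+\gamma\qquad(x\in X_b).
\end{equation}
Attach to a certificate the functions $\lambda_{\xi,k}$ for its witnesses $(\xi,I)$ and all $k\notin I$. There are at most $qM^2$ of them.

Consider the points of $X_b$ that share a value of $z_{s-1}$. Let $\mathcal C_1,\ldots,\mathcal C_N$ be the distinct nonempty certificates that they choose in round $s$, in sorted order, and let $x_i$ be a point choosing $\mathcal C_i$. By (B) and \eqref{eq:lin}, all functions attached to $\mathcal C_i$ exceed $\theta_s+\gamma$ at $x_i$. For $j>i$, one of them takes a value in $[0,\theta_s]$ at $x_j$. Lemma~\ref{lem:slab} applies, with repetitions to make $r=qM^2$ and with $1/\delta=\theta_s/\gamma=O(L^4)$. It gives $N=L^{O(1)}$.

For the same reasons, each of these points chooses the first $\mathcal C_i$ whose attached functions all exceed $\theta_s$ there, or the empty certificate if there is none. So for each value of $z_{s-1}$, the prior $z_s$ takes $L^{O(1)}$ values on $X_b$ and is determined by the signs of $L^{O(1)}$ functions $\lambda_{\xi,k}-\theta_s$. Induction over the $q-1$ rounds completes the proof.
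\end{IEEEproof}

\section{Construction of the Tree}
\label{sec:tree}

Theorem~\ref{thm:select} does not yet give a quantizer with few cells, since the exceptional points outside $X_b$ might all receive different representation points. We absorb them by repeating the selection, clustering the outcomes, and taking a vote.

\begin{definition}
A \emph{tree} of depth $L$ is a sequence of finite Borel partitions $\mathcal T_0=\{\Delta\},\mathcal T_1,\ldots,\mathcal T_L$, each refining the one before. A cell $v$ of $\mathcal T_j$ is a \emph{node} of depth $|v|=j$. A node $v$ is \emph{near} a rule $g$ if it contains a prior $p$ with $d(p,g)\le2^{-|v|}$. The number of nodes near $g$ is denoted $W(g)$.
\end{definition}

\begin{theorem}
\label{thm:tree}
For every measurement model, all costs in $[0,1]$, and every $L\ge2$, there is a random tree of depth $L$ with $2^{O(L)}$ nodes and the following properties.
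\begin{enumerate}
\item In every realization, each node $v$ has a rule $g^v$ with $d(p,g^v)\le\alpha2^{-|v|}$ for all $p\in v$, where $\alpha=O(L^7)$.
\item For every rule $g$, $E[W(g)]\le L^{O(1)}$.
\end{enumerate}
The constants depend only on $M$ and $q$.
\end{theorem}

\begin{IEEEproof}
For bounded $L$ the trivial partitions suffice, so let $L$ be large. For $j=1,\ldots,L$, run the selection $T=L^6$ times independently with tolerance $t_j=(M+2)2^{-j}$. By Hoeffding's inequality, the frequency of an event among $T$ runs exceeds its probability by $L^{-2}$ with probability at most $e^{-2L^2}$. There are only $2^{O(L)}$ triples $(j,x,b)$ with $x\in X$ and $b\in\mathcal B$. We can therefore fix the runs so that, for every triple,
\begin{itemize}
\item the error bound of Theorem~\ref{thm:select} holds at $x$ in all but a fraction $O(L^{-2})$ of the runs of level $j$;
\item if $d(x,b)\le t_j$, then $x\in X_b$ in all but a fraction $O(L^{-2})$ of those runs.
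\end{itemize}
Let $\mathrm{dist}_j(x,x')$ be the fraction of runs of level $j$ in which $z(x)\ne z(x')$. This is a pseudometric on $X$.

We cluster by exponential shifts, following Miller, Peng, and Xu \cite{MillerPX2013}. Draw independent exponential variables $S_{j,a}$, for $1\le j\le L$ and $a\in X$, with rate $\kappa=4q\ln(2L|X|)=O(L)$. At level $j$, assign $x$ to the center $a$ that maximizes $S_{j,a}-\mathrm{dist}_j(x,a)$. Two priors share a cell of $\mathcal T_l$ if their roundings have the same center at each of the levels $1,\ldots,l$. There are at most $(L+1)|X|$ nodes.

With probability at least $1/2$, all shifts are at most $1/(4q)$. The random tree is drawn conditionally on this event. Comparison with the candidate $a=x$ shows that each $x$ is then within distance $1/(4q)$ of its center.

\emph{Error.} The root may use any rule. Let $v$ have depth $j\ge1$ and level-$j$ center $a$. Define $g^v(y)$ as the most frequent of the $T$ decisions $g_{z(a)}(y)$ over the runs of level $j$, breaking ties by index. It receives at least $T/q$ votes.

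Let $p\in v$ and $x=[p]$. Call a run good if $z(x)=z(a)$ and the error bound holds at $x$. At most $T/(2q)$ runs are not good, so at each $y$ at least $T/(2q)$ good runs vote for $g^v(y)$. Hence
\[
\rho_y(x,g^v(y))\le\frac{2q}{T}\sum_{\text{good runs}}\rho_y(x,g_{z(x)}(y)).
\]
Integration gives $d(x,g^v)=O(L^7)t_j$. Passing from $x$ to $p$ adds at most $M\epsilon$, which proves the first property.

\emph{Number of near nodes.} Fix $g$ and a depth $l\ge1$, and take $b\in\mathcal B$ as in \eqref{eq:round}. If $d(p,g)\le2^{-l}$, then $[p]$ belongs to
\[
F=\{x\in X:d(x,b)\le t_l\}.
\]
Collect the affine functions that Theorem~\ref{thm:select} provides for $b$ in all runs of levels $1,\ldots,l$. There are $L^{O(1)}$ of them. As the dimension is fixed, their signs divide $F$ into $L^{O(1)}$ classes. Two points of one class have the same output in every such run in which both lie in $X_b$. Since $t_l\le t_j$ for $j\le l$, each class has $\mathrm{dist}_j$-diameter at most $\eta=O(L^{-2})$ for all $j\le l$.

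Fix a class and a point $x_0$ in it, and ignore the conditioning for the moment. If a center $a$ captures a point of the class at level $j$, its score at $x_0$ is within $2\eta$ of the best score. Given the other shifts, the probability of this is at most $e^{2\kappa\eta}$ times the probability that $a$ has the best score at $x_0$. Summing over $a$, the class meets at most $e^{2\kappa\eta}$ clusters of level $j$ in expectation.

The levels are independent, so the expected number of sequences of centers in the class is at most $e^{2\kappa\eta L}=O(1)$. Conditioning at most doubles this expectation. Summing over classes and depths proves the second property.
\end{IEEEproof}

\section{Successive Refinement}
\label{sec:refine}

A set of nodes that contains the root defines a partition: each prior is assigned to the deepest selected node that contains it. Selecting one more node splits at most one cell in two. Increasing sets of nodes therefore give nested partitions. In this section the tree and $\alpha$ are those of Theorem~\ref{thm:tree}.

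\subsection{Fixed-Rate Quantization}

Give node $v$ the \emph{priority} $\mu(v)2^{-|v|}$. Select nodes in order of decreasing priority, and let $\Pi_N$ be the partition defined by the first $N$ nodes, or by all nodes if there are fewer.

\begin{theorem}
\label{thm:fixed}
There is a number $\Lambda=L^{O(1)}$ such that for every population, with probability at least $1-1/L$ over the tree,
\[
D(\Pi_N)\le5\alpha\,\bigl(D^*(K)+\epsilon\bigr)
\quad\text{for all }K\ge1\text{ and all }N\ge\Lambda K.
\]
\end{theorem}

\begin{IEEEproof}
If all nodes are selected, the MBRE is at most $\alpha\epsilon$. Since the tree has $2^{O(L)}$ nodes and $D^*$ is nonincreasing, it is enough to treat $O(L)$ powers of two. For each such $K$, fix a set $A$ of at most $K$ rules with
\[
D_A:=\int\min_{g\in A}d(p,g)\,d\mu(p)\le D^*(K)+\epsilon,
\]
and put $W=\sum_{g\in A}W(g)$. By Theorem~\ref{thm:tree}, Markov's inequality, and a union bound, with probability at least $1-1/L$ we have $W\le L^{O(1)}K$ for all these $K$.

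Call a node \emph{far} if it is near no rule in $A$. At most $W$ nodes are not far, and the root is one of them. The priority of a far node $v$ is at most $\int_v\min_{g\in A}d(p,g)\,d\mu$. Hence disjoint far nodes have total priority at most $D_A$, and all far nodes together have total priority at most $LD_A$.

Let $N\ge(L+1)W$, and suppose that some node is unselected. At least $LW$ selected nodes are far, so one of them has priority at most $D_A/W$. The same bound then holds for every unselected node.

Use the rule $g^v$ on the cell assigned to $v$. A prior whose whole path is selected has error at most $\alpha\epsilon$. Any other prior has error at most $2\alpha2^{-|v|}$, where $v$ is the first unselected node on its path. These first unselected nodes are disjoint. The far ones have total priority at most $D_A$, and the others have total priority at most $W\cdot D_A/W$. Thus $D(\Pi_N)\le\alpha\epsilon+4\alpha D_A$.
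\end{IEEEproof}

If a population satisfies $D^*(CK)\le D^*(K)/2$ for some integer $C\ge2$ and all $K$, the factor in front of $D^*$ can be traded for cells. Replacing $K$ by $KC^{\lceil\log5\alpha\rceil}$ gives MBRE at most $D^*(K)+5\alpha\epsilon$ with $L^{O(\log C)}K$ cells.

\subsection{Variable-Rate Quantization}

Let $P\sim\mu$. The rate-distortion function $R(D)$ is the infimum of $I(P;G)$ over random rules $G$, identified with their vectors $u_G$, such that $E[d(P,G)]\le D$. It bounds from below the rate of codes that describe many independent priors jointly. Let $H(\Pi)$ be the entropy of the cell containing $P$.

We prune by a Lagrangian criterion, in the spirit of \cite{ChouLG1989}. Give node $v$ the \emph{price}
\[
\pi_D(v)=\log\frac1{\mu(v)}+\frac{2^{-|v|}}{D}.
\]
Select the root and every node that is strictly cheaper than all its ancestors, and call the resulting partition $\Pi^D$. A selected node stays selected as $D$ decreases, so these partitions are nested.

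\begin{theorem}
\label{thm:variable}
For every population, with probability at least $1-1/L$ over the tree, the following holds for all $D\in[\epsilon,1]$. If $D'$ is the power of two with $D\le D'<2D$, then
\[
H(\Pi^{D'})\le R(D)+O(\log L),\qquad D(\Pi^{D'})=O(L^8)\,D.
\]
\end{theorem}

\begin{IEEEproof}
Since $R$ is nonincreasing, it suffices to treat the $L+1$ values $D=D'$. For each, round a nearly optimal random rule to $\mathcal B$. This gives a $G$, independent of the tree, with
\[
E[d(P,G)]\le2D,\qquad I(P;G)\le\min\{R(D)+1,\ \log|\mathcal B|\}.
\]
By Markov's inequality, with probability at least $1-1/L$ the tree satisfies $E_G[W(G)]\le L^{O(1)}$ for all $L+1$ values. Fix such a tree.

Let $v(p,g)$ be the deepest node $v$ on the path of $p$ with $d(p,g)\le2^{-|v|}$. Then $2^{-|v(p,g)|}\le2d(p,g)+\epsilon$, so $E[2^{-|v(P,G)|}]\le5D$. The node $v(p,g)$ is near $g$, and hence $\int\mu(v(p,g))^{-1}d\mu(p)\le W(g)$. The variational inequality for relative entropy, applied to the law of $P$ given $G=g$, yields
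\[
E\Bigl[\log\frac1{\mu(v(P,G))}\Bigr]\le I(P;G)+E[\log W(G)]\le I(P;G)+O(\log L).
\]

Let $V$ be the deepest selected node containing $P$. It has the least price on the path of $P$. Therefore
\[
E[\pi_D(V)]\le E[\pi_D(v(P,G))]\le I(P;G)+O(\log L).
\]
The numbers $\mu(v)/(L+1)$ sum to one over all nodes, so $H(V)\le E[\pi_D(V)]+\log(L+1)$. This is the entropy bound. Finally, the MBRE is at most $\alpha E[2^{-|V|}]\le\alpha D\,E[\pi_D(V)]=O(\alpha L)D$, because $\log|\mathcal B|=O(L)$.
\end{IEEEproof}

\section{Examples}
\label{sec:example}

The two examples below limit what any hierarchy can do, including one designed for a known population. Call a chain of nested partitions \emph{$(\Lambda,\beta)$-competitive} if for every $K$ it has a member with at most $\Lambda K$ cells that meets the target
\begin{equation}
\label{eq:target}
D(\Pi)\le\beta\,(D^*(K)+\epsilon).
\end{equation}
Theorem~\ref{thm:fixed} provides a chain with $\Lambda=L^{O(1)}$ and $\beta=O(L^7)$.

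Both examples use a product population, as does the lower bound for nested codebooks in \cite{ChrobakKNY2006}. It has $n^3$ atoms, indexed by $(s,t)\in\{1,\ldots,n\}\times\{1,\ldots,n^2\}$.

\begin{lemma}
\label{lem:grid}
Suppose that \eqref{eq:target} for $K=n$ forces $s$ or $t$ to be constant on each cell, and that \eqref{eq:target} for $K=n^2$ forces $t$ to be constant on each cell. Then every $(\Lambda,\beta)$-competitive chain has $\Lambda\ge n/2$.
\end{lemma}

\begin{IEEEproof}
Suppose that $\Lambda<n/2$, and let $\Pi$ and $\Pi'$ be the members for $K=n$ and $K=n^2$. Since $|\Pi|<n^2\le|\Pi'|$, the partition $\Pi'$ refines $\Pi$. The cells of $\Pi$ with constant $t$ hold at most $n$ atoms each, and so fewer than $n^3/2$ in total. Every other atom lies in a cell of $\Pi$ with constant $s$, and is therefore alone in its cell of $\Pi'$. This gives $|\Pi'|>n^3/2>\Lambda n^2$, a contradiction.
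\end{IEEEproof}

\subsection{A Test with Four Hypotheses}

\begin{theorem}
\label{thm:lower}
For every sufficiently large $L$, there are a test with $M=q=4$ and costs in $\{0,1\}$, and a finite population, for which every $(\Lambda,2^{L^{1/4}})$-competitive chain has $\Lambda\ge\frac12\lfloor L^{1/3}\rfloor$.
\end{theorem}

\begin{IEEEproof}
Put $\beta=2^{L^{1/4}}$, $n=\lfloor L^{1/3}\rfloor$, and $Q=6\beta n^6$. Let $c(k,m)=1$ if $m\equiv k+1\pmod4$, and $c(k,m)=0$ otherwise. For an atom $(s,t)$ and a measurement $y\in\{1,\ldots,2n\}\times\{1,\ldots,2n^2\}$, define
\[
x(s,t)=(Q^{2s},Q^{-2s},Q^{4t-1},Q^{-4t-1}),\qquad
\phi(y)=(Q^{-y_1},Q^{y_1},Q^{-2y_2},Q^{2y_2}).
\]
Let the atom, hypothesis $m$, and measurement have joint probability $x_m(s,t)\phi_m(y)/Z$. The likelihoods are then proportional to $\phi_m$ and do not depend on the atom, and different atoms have different priors. The normalizing constant satisfies $Z\le16n^6Q^{4n^2}$. Since $n^2\log Q=O(L^{11/12})$, we have $\epsilon Z\le Q^{-1}$ for large $L$.

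Let $J(\Pi)$ be the mean Bayes risk of a partition, that is, $D(\Pi)$ plus the mean unquantized risk. Then
\[
ZJ(\Pi)=\sum_{\mathcal R\in\Pi}\sum_y\min_m\sum_{(s,t)\in\mathcal R}x_m(s,t)\phi_m(y).
\]
Let $s_-,s_+,t_-,t_+$ be the extreme indices in a cell. For the four values of $m$, the largest terms of the inner sum have exponents
\[
2s_+-y_1,\quad y_1-2s_-,\quad4t_+-2y_2-1,\quad2y_2-4t_--1.
\]
Their minimum is largest at $y=(s_++s_-,\,t_++t_-)$, where it equals $\min\{s_+-s_-,\,2(t_+-t_-)-1\}$. This integer is $-1$ if $t$ is constant, $0$ if only $s$ is constant, and positive otherwise. Writing $h(\Pi)$ for its maximum over the cells that contain atoms, we obtain
\[
Q^{h(\Pi)}\le ZJ(\Pi)\le4n^6Q^{h(\Pi)}.
\]

If $\Pi$ meets \eqref{eq:target} and $\Pi^\circ$ has $K$ cells, then $J(\Pi)\le\beta(J(\Pi^\circ)+\epsilon)$. Hence $Q^{h(\Pi)}\le5\beta n^6Q^{h(\Pi^\circ)}<Q^{h(\Pi^\circ)+1}$, and so $h(\Pi)\le h(\Pi^\circ)$. The partition by $s$ has $n$ cells and $h=0$. The partition by $t$ has $n^2$ cells and $h=-1$. Lemma~\ref{lem:grid} now applies.
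\end{IEEEproof}

The factor $2^{L^{1/4}}$ eventually exceeds every power of $L$. For four hypotheses, the rate loss $\log\Lambda=O(\log L)$ in Theorem~\ref{thm:fixed} thus has the correct order.

\subsection{Many Decisions}

\begin{theorem}
\label{thm:many}
Let $L$ be sufficiently large and $n=\lfloor\epsilon^{-1/13}\rfloor$. There are a decision problem with four hypotheses, $n+n^2$ decisions, and costs in $[0,1]$, and a finite population, for which every $(\Lambda,n)$-competitive chain has $\Lambda\ge n/2$.
\end{theorem}

\begin{IEEEproof}
There is no measurement, the atoms have equal mass, and $Q=2n^4$. At atom $(s,t)$, a decision $\sigma\in\{1,\ldots,n\}$ of the first kind has excess cost $1+Q(s-\sigma)^2$. A decision $\tau\in\{1,\ldots,n^2\}$ of the second kind has excess cost $Q(t-\tau)^2$. The least excess cost at each atom is zero.

After subtraction of the common term $Qt^2$, all these costs are affine functions of the point $(s/n,\,t/n^2,\,(s^2-t^2)/n^4)\in[-1,1]^3$, with coefficients $O(Qn^4)$. Enclose the cube in a fixed tetrahedron and take barycentric coordinates as priors. A common shift and a division by $O(Qn^4)$ put the costs at the vertices in $[0,1]$. Then $ZD(\Pi)$ is the total excess cost of $\Pi$, for some $Z=O(Qn^7)$, and $n\epsilon Z=O(n^{12}\epsilon)<1$.

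The partitions by $s$ and by $t$ show that $ZD^*(n)\le n^3$ and $D^*(n^2)=0$. The targets for $K=n$ and $K=n^2$ therefore require total excess cost below $Q$ and below $1$, respectively. A cell on which neither index is constant costs at least $Q$, and a cell on which $t$ is not constant costs at least $1$. Lemma~\ref{lem:grid} applies.
\end{IEEEproof}

The distortion here is the Bregman divergence of a polyhedral Bayes risk function on the same simplex as in Theorem~\ref{thm:lower}, and the loss is of order $L$ bits. The bound on the number of decisions in Theorems~\ref{thm:tree} and~\ref{thm:fixed} is therefore essential.

\section{Implications on Human Decision Making}
\label{sec:impl}

In \cite{VV2008}, a decision maker gives more categories to a majority group than to a minority group and designs an optimal quantizer for each. This asks a great deal of a person with limited resources, since the two quantizers may have nothing in common. Theorem~\ref{thm:fixed} describes a simpler mechanism. The tree belongs to the task, so it can be taught and shared. Experience with a group supplies only the frequencies of the nodes, and new categories are split off in order of frequency times tolerance.

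If the two groups have the same distribution of priors, then the minority categories produced in this way are unions of majority categories. The MBRE of the minority is at least that of the majority, as in \cite{VV2008}, because refining a partition cannot increase MBRE. Both categorizations obey the guarantee of Theorem~\ref{thm:fixed}. Our constants are large, however, so this is a statement about scaling. It does not predict the behavior of a person who uses a handful of categories.

\section{Conclusion and Future Work}
\label{sec:conc}

For a fixed number of hypotheses and decisions and costs in $[0,1]$, one random tree, drawn without knowledge of the population, supports quantization of priors at all rates. Down to resolution $\epsilon$, it costs $O(\log\log(1/\epsilon))$ bits and a factor polylogarithmic in $1/\epsilon$ in MBRE. The order of the fixed-rate loss is optimal for tests with four hypotheses, and no such result holds when the number of decisions is unrestricted.

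Three questions remain. First, we have not shown that the distortion factor must grow with $L$, and a constant may suffice. Second, the exponent in $L^{O(1)}$ comes from a Ramsey theorem, and its true dependence on $M$ and $q$ is unknown. Third, the tree works for each population with high probability; we do not know whether a single deterministic tree can work for all populations at once.

\end{document}
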